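# Conventional RoPE Makes Finite-Precision Transformers Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-precision transformers with no positional encoding, or with periodic rotary position embeddings (RoPE), are finite automata. Their equivalence is decidable, and agreement up to a computable length guarantees agreement at all lengths. We show that these guarantees fail for conventional RoPE when each attention score is the correctly rounded rotary inner product. We first characterize these transformers, at all lengths, by a temporal logic with binary phase guards. We then prove that, up to erasing and renaming symbols, they recognize exactly the recursively enumerable languages. Two layers, two rotary frequencies and one fixed number format suffice, without chain of thought or unbounded counting. Consequently, emptiness, equivalence and regularity are undecidable, and there is no computable length generalization bound. Even on finite languages, the cost of removing RoPE has no computable bound. Logarithmically many bits inside the inner product suffice for undecidability, whereas rounding the rotations to constantly many bits restores decidability. If previous-position heads are also available, emptiness is decidable exactly for the periodic schedules.

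## 1 Introduction

Positional encodings determine what attention can learn about the arrangement of its input. RoPE (Su et al., 2024), the usual choice in current language models, is designed so that a score depends on two positions only through their displacement. Its contribution is most easily measured at finite precision, where the baseline is well understood. Without positional encodings (NoPE), soft-attention transformers recognize the languages of the temporal logic $\mathbf{LTL}[\mathbf P]$ (Li and Cotterell, 2025). They therefore admit computable guarantees of length generalization (Yang et al., 2026; Henry et al., 2026). Earlier undecidability and universality results instead use unbounded counts or activations of growing precision (Sälzer et al., 2025; Jiang et al., 2025; Yang et al., 2026).

Existing work suggests that RoPE changes little. Jerad et al. (2026) prove that periodic schedules add exactly the modular predicates, and observe that a periodic relation between two positions splits into properties of each position. For the conventional, non-periodic schedule, they obtain a bounded simulation of look-back operators and leave the behavior at all lengths open. Li et al. (2026) show that this schedule adds no regular language, although it adds some non-regular ones. They round the rotation at each position before taking inner products, so their positional information is again unary.

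We study finite-precision transformers in which RoPE remains relative: The inner product is formed first and rounded afterwards. Parameters, states, scores and attention weights all lie in one finite set. We prove the following.

1. For every schedule, these transformers are equivalent to a temporal logic whose past operator is guarded by a trigonometric function of the displacement (Theorem 1).
2. For the conventional schedule, the projections of their languages are exactly the recursively enumerable languages (Theorem 2). Verification is therefore undecidable, and no computable training length guarantees generalization (Corollary 1).
3. They can describe finite languages more succinctly than NoPE or periodic transformers, by more than any computable function (Theorem 3). For comparison, Bergsträßer et al. (2025) establish a doubly exponential gap between finite-precision transformers and automata.

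The main construction gives two frequencies different jobs. One supplies addresses on a circle, and the other sets the tolerance with which addresses are compared. The input can make this tolerance arbitrarily small, so a fixed head can follow pointers among arbitrarily many positions. Two kinds of pointers then form a grid.

Obtaining undecidability from a grid of commuting witnesses is a standard method in two-variable logic (Otto, 2001). Independent irrational scalings are also known to make first-order theories with addition undecidable (Hieronymi and Tychonievich, 2014). Here we have neither addition nor a third variable, and each quantifier carries only one threshold test. Table 1 summarizes the results.

| Schedule | Evaluation of scores | Equivalence | Computable length bound |
|---|---|---|---|
| None or periodic | Either | Decidable | Yes |
| Conventional | Rotations rounded first | Decidable (Prop. 3) | Yes |
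| Conventional | Score rounded once | **Undecidable** (Cor. 1) | **No** |
| Any non-periodic, with previous-position heads | Score rounded once | **Undecidable** (Thm. 4) | **No** |

*Table 1: Verification of fully uniform finite-precision transformers.*

## 2 Preliminaries

Alphabets are finite, and $\varepsilon$ is the empty string. A **projection** is a homomorphism that sends each symbol to a symbol or to $\varepsilon$. We write $\|z\|$ for the distance from a real number $z$ to $2\pi\mathbb Z$.

### 2.1 Linear Temporal Logic

A string $w$ of length $N$ is presented as $\mathrm{BOS}\,w\,\mathrm{EOS}$, on positions $0,\dots,N+1$. The atom $\pi_a$ holds at the positions carrying $a$. The formula $\mathbf P\psi$ holds at $i$ if $\psi$ holds at some $j<i$, and $\mathbf Y\psi$ holds at $i\ge1$ if $\psi$ holds at $i-1$. Formulas are closed under Boolean connectives, and a formula accepts $w$ if it holds at $N+1$. The logic $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ has the operator $\mathbf P$ and the predicates $i\equiv r\pmod m$.

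### 2.2 Transformers

**Finite precision.** For $p\ge2$, let $\mu=2^{-p}$, and let $\mathbb F_p$ consist of the multiples of $\mu$ in $[-2^p,2^p]$. The map $\operatorname{rd}$ rounds to the nearest element, with ties going up. Following Jerad et al. (2026), $f_{\rm large}$ is the least positive $f\in\mathbb F_p$ with $\operatorname{rd}(e^{-f})=0$.

**Transformers as string classifiers.** A transformer has one format $\mathbb F_p$ and one set of parameters for all lengths. Every position holds a vector over $\mathbb F_p$, called its state, which initially depends only on its symbol. In each layer, finitely many heads compute queries $q_i$, keys $k_i$ and values $v_i$ from the states. The new state is a function of the old state and the outputs of the heads. The final state at EOS decides acceptance.

As in Li et al. (2026), position-wise maps are arbitrary maps between finite sets. Our constructions use only affine maps, thresholds and Boolean operations.

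**Soft attention.** Given scores $S_{i,j}\in\mathbb F_p$ for $j<i$, a head computes

$$e_{i,j}=\operatorname{rd}\Big(\exp\big(S_{i,j}-\max_{l<i}S_{i,l}\big)\Big),\qquad Z_i=\sum_{j<i}e_{i,j},\qquad \alpha_{i,j}=\operatorname{rd}(e_{i,j}/Z_i),$$

and returns $\operatorname{rd}(\sum_{j<i}\alpha_{i,j}v_j)$. If $Z_i>2^p$, it overflows and all weights are $0$. The output at position $0$ is $0$.

**Length generalization.** The size of a transformer is the length of its description. A **length generalization bound** is a function $B$ such that any two transformers of size at most $s$ that agree on all strings of length at most $B(s)$ are equivalent (Chen et al., 2025; Yang et al., 2026).

### 2.3 Rotary Position Embeddings

A **schedule** $\Theta$ assigns an angle $\theta_d$ to each pair of query and key coordinates. The matrix $R_i$ rotates the $d$th pair by $\theta_d i$. As in Jerad et al. (2026), we allow unrotated subspaces: Every schedule is supplemented by one pair of angle $0$.

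**Realized scores.** Unless stated otherwise, scores are **rounded once**:

$$S_{i,j}=\operatorname{rd}\big((R_iq_i)^\top R_jk_j\big)=\operatorname{rd}\big(q_i^\top R_{j-i}k_j\big).\tag{1}$$

This evaluation preserves RoPE's relative-position identity. We write $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]$ for the resulting class of languages. Section 4.3 treats other evaluations.

### 2.4 Periodic and Independent Schedules

A schedule is **periodic** if all its angles lie in $2\pi\mathbb Q$, and **algebraic** if all its angles are algebraic numbers. It is **independent** if it has two angles, say $\theta_1$ and $\theta_2$, such that $\theta_1,\theta_2,2\pi$ are linearly independent over $\mathbb Q$.

**Proposition 1.** *Let $\beta>0$ be algebraic with $\beta^{2/D}$ irrational, where $D\geq4$ is even. Then the conventional schedule $\theta_d=\beta^{-2(d-1)/D}$, $1\le d\le D/2$, is algebraic and independent.*

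*Proof.* The angles are algebraic. A rational relation among $1$, $\beta^{-2/D}$ and $2\pi$ would make either $\pi$ algebraic or $\beta^{2/D}$ rational. ∎

This covers every integer base with $2\le\beta<2^{D/2}$, including $10^4$, $5\cdot10^5$ and $10^6$ for $D=64$ or $128$.

## 3 A Characterization of $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]$

**Definition 1 (Guarded past).** A **guard** is a function

$$g(\ell)=C+\sum_d\big(A_d\cos\theta_d\ell+B_d\sin\theta_d\ell\big)$$

with rational coefficients. For a constant $k\geq1$, the formula $\mathbf P^k_g\psi$ holds at $i$ if at least $k$ positions $j<i$ satisfy both $\psi$ and $g(i-j)\ge0$. We omit $k=1$ and $g=1$. The logic with these operators is $\mathbf{LTL}[\mathbf P_\Theta]$.

**Theorem 1.** *For every schedule, $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]=\mathbf{LTL}[\mathbf P_\Theta]$. Both translations are computable.*

We outline the two inclusions here and prove them in Appendix A.

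### 3.1 From $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]$ to $\mathbf{LTL}[\mathbf P_\Theta]$

For fixed query and key states, the condition $S_{i,j}\ge s$ is a guard. Overflow prevents a head from distinguishing large counts, so finitely many guarded tests determine its output.

**Lemma 1.** *Every transformer is equivalent to an $\mathbf{LTL}[\mathbf P_\Theta]$ formula.*

**RoPE as a binary predicate.** If $\Theta$ is periodic, a guard depends only on the residues of $i$ and $j$. Splitting over these residues, as Jerad et al. (2026) do, and nesting $\mathbf P$ to count up to $k$, gives a formula of $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$. Periodic transformers can therefore be converted to finite automata under (1) as well. The results below show that no such splitting exists for independent schedules.

### 3.2 From $\mathbf{LTL}[\mathbf P_\Theta]$ to $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]$

We align the threshold of a guard with the point at which the exponential underflows. Each witness then adds one unit $\mu$ to the softmax denominator, and the weight on BOS reveals small counts.

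**Lemma 2.** *Every $\mathbf{LTL}[\mathbf P_\Theta]$ formula is equivalent to a transformer.*

### 3.3 Characterizing $\mathbf{LTL}[\mathbf P_\Theta]$ up to Projection

Projections of the languages of periodic transformers are regular. Our main result identifies the projections for conventional RoPE.

**Theorem 2.** *Let $\Theta$ be algebraic and independent. For a language $L$, the following are equivalent:*

1. *$L$ is recursively enumerable.*
2. *$L$ is a projection of a language in $\mathbf{SMAT}[\mathrm{RoPE}_\Theta]$.*
3. *$L$ is a projection of the language of a two-layer transformer over $\mathbb F_{16}$ that uses only $\theta_1$, $\theta_2$ and the unrotated pair.*

*The transformer is computable from a Turing machine for $L$, and the same weights work for every independent schedule. If $L\in\mathsf{NP}$ and $\Theta$ is algebraic, it can be chosen so that every $w\in L$ has an accepted preimage of length polynomial in $|w|$.*

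**Pointers with adjustable tolerance.** Call $\theta_1i$ the **address** of position $i$ and $\theta_2i$ its **height**, both modulo $2\pi$. Consider the test

$$K\big(1-\cos(\theta_1(i-j)-c)\big)\le\sin\theta_2(i-j).\tag{2}$$

If $j$ lies below $i$ by a small height $\Delta$, the test says that their addresses differ by $c$, up to an error of about $\sqrt{2\Delta/K}$. The weights fix $K$ and $c$. The input controls $\Delta$, by placing its meaningful symbols at positions of nearly equal height and filling all other positions with a dummy symbol.

**From pointers to a grid.** We store cell $(s,t)$ of a computation near the address $sa+tb$, for two fixed angles $a$ and $b$. Test (2), with a large $K$, finds its western and southern neighbors.

The difficulty is soundness, since an arbitrary input may use large tolerances and accumulate errors. However, two narrow tests compose to a wider one. Each cell checks that at most one cell passes the wide test for $a+b$. Going west and then south must therefore reach the same position as going south and then west, which forces an exact grid. Appendix B gives the proof.

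## 4 Verification and Length Generalization

The proofs for this section are in Appendices C and D.

### 4.1 No Computable Length Bound

**Corollary 1.** *Let $\Theta$ be independent. For two-layer transformers over $\mathbb F_{16}$, emptiness, equivalence and regularity are undecidable, and there is no computable length generalization bound.*

*If the format may vary, there is a fixed alphabet over which the following holds for every fixed target transformer: No computable function of a model's size bounds the length of its first disagreement with the target.*

Thus the failure occurs even for targets such as $a\Sigma^*$, which NoPE transformers recognize.

### 4.2 The Cost of Removing RoPE

One might hope that a RoPE transformer can be simplified whenever its language does not require RoPE. Every finite language has a NoPE transformer, so finite languages are a test case.

**Theorem 3.** *Let $\Theta$ be algebraic and independent. There is a depth, depending only on $\Theta$, with the following property. For every computable function $F$, some transformer over $\mathbb F_{16}$ of that depth and of some size $s$ recognizes a finite language for which every DFA, every NoPE transformer and every periodic RoPE transformer has size greater than $F(s)$.*

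Here the size of a periodic transformer includes its schedule. The proof adds a deadline to the grid construction. The deadline is late enough to accommodate one encoding of a halting computation, and excludes all but finitely many.

### 4.3 Precision inside the Inner Product

The construction does not need exact rotations.

**Proposition 2.** *Let $\Theta$ be algebraic and independent. There is a constant $\kappa$ such that the transformers constructed for Theorem 2 still have projection $L$ if each inner product in (1) is perturbed, before rounding, by at most $(2i)^{-\kappa}$.*

On inputs of length $N$, it is therefore enough to compute rotations and inner products with $O(\log N)$ bits, the order needed to store a position. Some growth is necessary.

**Proposition 3.** *Let $\Theta$ be algebraic. Suppose that $R_i$ and $R_j$ are rounded to a fixed-point format before they are used. Then emptiness and equivalence are decidable, and there is a computable length generalization bound.*

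This is the output-rounded evaluation of Jerad et al. (2026) and Li et al. (2026). The proof follows the approach of Berthé et al. (2023) to words generated by rotations of a torus.

### 4.4 A Single Irrational Rotation

Frequencies stored as floating-point numbers are rational, so they give a non-periodic schedule that is not independent. Such schedules also lead to undecidability once local attention is present. Call a transformer **hybrid** if it may also have heads that attend only to the previous position. These heads compute $\mathbf Y$ (Li and Cotterell, 2026).

**Theorem 4.** *Fix any schedule. Emptiness of hybrid transformers is decidable if and only if the schedule is periodic. The same criterion governs the existence of a computable length generalization bound.*

The mechanism differs from that of Theorem 2. Whenever an irrational rotation comes closer to $0$ from one side than ever before, it replays a long initial part of its orbit with a small shift. We use these replays to operate counters.

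## 5 Discussion

**Unary and binary position information.** For periodic RoPE, absolute and relative descriptions of position lead to the same logic. For conventional RoPE they fall on opposite sides of decidability. A rounded rotation reveals boundedly many bits about a position. A rounded relative score can compare two phases however close they are.

**Limitations.** Our undecidability results concern scores that are rounded once or computed as in Proposition 2. By Proposition 3, they do not extend to rotation tables of fixed precision. The constructions use an unrotated pair and scores near the underflow threshold. They are worst-case statements and do not predict what training finds. We do not settle decidability for schedules that are neither periodic nor independent when there are no local heads.

**Architectural implications.** Fixing the precision of weights and activations does not by itself give a length generalization guarantee. Such a guarantee must also restrict the schedule or the accuracy of the rotary inner product. Periodic schedules provide one regardless of that accuracy, which is a reason to prefer them when a model is to be verified.

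## A Proofs: The Logical Characterization

**Proof of Lemma 1.** We adapt the bounded-counting argument of Li and Cotterell (2025) and Li et al. (2026). By induction on layers, we construct for each state $y$ a formula $\phi_y$ that holds exactly at the positions in state $y$. For the embedding layer, disjunctions of atoms suffice.

Fix a head and the state of the query position $i$. For $s\in\mathbb F_p$, let $c(y,s)$ count the positions $j<i$ in state $y$ with $S_{i,j}\ge s$. For such positions, the inner product in (1) is a fixed guard evaluated at $i-j$. It rounds to at least $s$ exactly when it is at least $s-\mu/2$, except that the condition always holds for $s=\min\mathbb F_p$. Hence $c(y,s)\ge k$ is expressed by a formula $\mathbf P^k_g\phi_y$.

Let $T=2^{2p}+1$. The numbers $\min(T,c(y,s))$ determine the maximum score $s^*$, and thus the least score $s_0$ with $\operatorname{rd}(e^{s_0-s^*})>0$. If some $c(y,s_0)\ge T$, then $Z_i\ge T\mu>2^p$ and the output is $0$. Otherwise we know all counts $c(y,s)$ with $s\ge s_0$ exactly. Their differences give the number of positions with each state and each contributing score, and so determine the output. Each new state is therefore described by a Boolean combination of available formulas. ∎

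**Proof of Lemma 2.** We store the truth values of subformulas in $0/1$ coordinates. Atoms and Boolean connectives are position-wise, and all past formulas are set to false at BOS.

Consider $\mathbf P_g^k\psi$, first assuming that $\psi$ is false at BOS. Scale $g$ to have integer coefficients, and let $G$ be the sum of their absolute values. Choose $p$ so that

$$G\mu<1\quad\text{and}\quad k^2\mu<1/2\tag{3}$$

for all operators in the formula. Write $f=f_{\rm large}$, and use the following queries and keys.

| | Unrotated pair | Rotary pair $d$ |
|---|---|---|
| Query | $(1,\ \tfrac12+C\mu)$ | $(A_d\mu,\ -B_d\mu)$ |
| Key at BOS | $(0,0)$ | $(0,0)$ |
| Key where $\psi$ holds | $(-f,\mu)$ | $(\mu,0)$ |
| Other keys | $(-f,0)$ | $(0,0)$ |

BOS has score $0$, and the other positions violating $\psi$ have score $-f$. A position $j$ satisfying $\psi$ has score

$$\operatorname{rd}\big(-f+\mu/2+\mu^2g(i-j)\big).\tag{4}$$

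By (3), this is $-f+\mu$ if $g(i-j)\ge0$ and $-f$ otherwise. The definition of $f$ gives $e^{-f}<\mu/2\le e^{-f+\mu}<3\mu/2$, so the corresponding rounded exponentials are $\mu$ and $0$.

Let the value be $1$ at BOS and $0$ elsewhere. With $c$ witnesses, the output is $\operatorname{rd}(1/(1+c\mu))$, or $0$ after overflow. This is nonincreasing in $c$. For $c\le k$ it equals $1-c\mu$, because

$$0\le\frac1{1+c\mu}-(1-c\mu)\le k^2\mu^2<\mu/2.$$

Thus the output is at most $1-k\mu$ exactly when $c\ge k$.

It remains to allow BOS as a witness. Position $1$ is identified by $\neg\pi_{\rm BOS}\wedge\neg\mathbf P\neg\pi_{\rm BOS}$. For $i\ge2$, the same head computes $\mathbf P_g\pi_{\rm BOS}$ if position $1$ receives the zero key and the value $1$, and BOS receives the key of a $\psi$-position. At $i=1$ the answer is a constant. We can compute it without knowing the angles by postponing it: Position $2$ recovers the sign of $g(1)$ by the first construction, using position $1$ as its only possible witness. Position $1$ stores its truth values for each possible pattern of these finitely many signs, and later positions select the correct pattern. This leaves only the answer on the empty string, a single constant that we hard-code; for periodic and algebraic schedules it is computable, and for other schedules we regard it as part of the input to the translation.

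Finally, the truth of $\psi$ at BOS does not depend on the input. If it is true there, put $\psi'=\psi\wedge\neg\pi_{\rm BOS}$ and use

$$\mathbf P_g^k\psi\equiv\mathbf P_g^k\psi'\vee(\mathbf P_g\pi_{\rm BOS}\wedge\mathbf P_g^{k-1}\psi'),$$

where $\mathbf P^0_g\psi'$ means true. ∎

If all operands of past operators are false at BOS, the construction uses one layer per level of nesting, and its weights do not depend on the angles. In the applications where BOS is a witness, the guards come from a fixed finite list, so their signs at $1$ can simply be hard-coded.

## B Proofs: Encoding Computations

Throughout this appendix, $\Theta$ is independent.

### B.1 Tableaux

A **tile system** has a finite set of tiles, a relation $H$ between western and eastern neighbors, and a relation $V$ between southern and northern neighbors. Tiles may carry the flags *left*, *right*, *bottom* and *final*. We require that:

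- $H$-related tiles agree on *bottom*;
- $V$-related tiles agree on *left* and on *right*;
- final tiles are right, and right tiles have no eastern neighbor under $H$.

A **tableau** is an array $\tau(s,t)$ of tiles, $0\le s\le m$ and $0\le t\le n$, that respects $H$ and $V$. Its tile $\tau(s,t)$ is left iff $s=0$, right iff $s=m$, and bottom iff $t=0$. The tile $\tau(m,n)$ is final.

We use the standard encoding of computations by tilings (van Emde Boas, 1997). Rows are configurations, a flag passed along the row reports acceptance at the right border, and a diagonal signal can force a square.

**Fact 1.**

1. *From a nondeterministic Turing machine one can compute a tile system and a projection $\operatorname{out}$ on bottom tiles such that the projected bottom rows of tableaux are exactly the accepted strings. A tableau with $n+1$ rows encodes an accepting run of at most $n$ steps. A string $w$ accepted in $T$ steps has a tableau with $m,n=O(|w|+T+1)$.*
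2. *From a deterministic machine one can compute a tile system that has a tableau iff the machine halts on empty input. If it halts after $T$ steps, all tableaux have $m=n=T$.*

### B.2 Addresses and Heights

Define $a$ and $b$ by

$$e^{\mathrm ia}=\frac{3+4\mathrm i}5=\frac{2+\mathrm i}{2-\mathrm i},\qquad e^{\mathrm ib}=\frac{5+12\mathrm i}{13}=\frac{3+2\mathrm i}{3-2\mathrm i}.$$

Unique factorization in $\mathbb Z[\mathrm i]$ gives $\|sa+tb\|>0$ for all integer pairs $(s,t)\neq(0,0)$. By Kronecker's theorem, the pairs $(\theta_1i,\theta_2i)$ visit every nonempty open subset of the torus at arbitrarily late positions. For quantitative statements we need more.

**Lemma 3.** *If $\Theta$ is also algebraic, there is an integer $\kappa_0$ such that, for all integers $M\ge2$:*

1. *$\|sa+tb\|\ge M^{-\kappa_0}$ and $\|s\theta_1+t\theta_2\|\ge M^{-\kappa_0}$ whenever $0<\max(|s|,|t|)\le M$.*
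2. *Any $M^{\kappa_0}$ consecutive positions include one whose address and height are within $1/M$ of any prescribed values.*

*Proof.* Baker's theorem (Baker, 1975, Theorem 3.1) states the following. Fix logarithms of nonzero algebraic numbers $\alpha_l$. A nonzero form $\beta_0+\sum_l\beta_l\log\alpha_l$, with algebraic coefficients of bounded degree and height at most $B\ge2$, has absolute value at least $B^{-O(1)}$.

Apply it with the logarithms $\mathrm ia,\mathrm ib,\mathrm i\pi$ to $\mathrm i(sa+tb-2l\pi)$ and to $\mathrm i(s\theta_1+t\theta_2-2l\pi)$, where $l=O(M)$. The algebraic number $\mathrm i(s\theta_1+t\theta_2)$ has bounded degree and height $M^{O(1)}$. Both forms are nonzero, which proves item 1.

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997) bounds the box discrepancy of $N$ consecutive pairs, for every integer $Q\geq2$, by a constant times

$$\frac1Q+\sum_{0<\max(|s|,|t|)\le Q}\Big|\frac1N\sum_je^{\mathrm ij(s\theta_1+t\theta_2)}\Big|.$$

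By item 1 and the geometric series, this is $O(1/Q+Q^{\kappa_0+2}/N)$. Take $Q$ to be a large constant times $M^2$, and $N=Q^{\kappa_0+3}$. The discrepancy is then smaller than the measure $(\pi M)^{-2}$ of the target box. Enlarging $\kappa_0$ proves item 2. ∎

Write $i\to_c j$ for test (2) with $K=16$, and $i\leadsto_c j$ for test (2) with $K=1$. We use only $c\in\{0,a,-a,b,a+b\}$. The sines and cosines of these angles lie in $\frac1{65}\mathbb Z$. Hence each test is a guard, whichever of $i$ and $j$ comes first.

Put $\rho(z)=1-\cos z$ and $\sigma=\sin\theta_2(i-j)$. For $i\neq j$ we have $\sigma\ne0$. In this appendix we use only the following two properties of a test:

$$K\rho(\theta_1(i-j)-c)\le\tfrac12\sigma\ \Longrightarrow\ \text{the test passes}\ \Longrightarrow\ K\rho(\theta_1(i-j)-c)\le\tfrac32\sigma.\tag{5}$$

In particular, a passed test has $\sigma>0$. Since $\rho(z)=|e^{\mathrm iz}-1|^2/2$, we also have

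$$\rho(z_1+\dots+z_r)\le r\sum_{l=1}^r\rho(z_l),\qquad \frac2{\pi^2}\|z\|^2\le\rho(z)\le\frac12\|z\|^2.\tag{6}$$

Finally, $\frac34\Delta\le\sin\Delta\le\Delta$ for $0\le\Delta\le\pi/3$.

### B.3 The Formula

Fix a tile system. The alphabet has a filler $\#$, a **cell** symbol for each tile, and a **copy** symbol for each bottom tile. Positions carrying cells or copies are **marked**, and inherit the flags of their tiles. The projection applies $\operatorname{out}$ to copies and erases everything else.

The formula $\Phi$ says that some cell is final and that every marked position $i$ obeys these rules.

- **(R1)** Every earlier marked position $j$ has $\cos\theta_2(i-j)>1/2$.
- **(R2)** If $i$ is a non-left cell, then $i\to_a j$ for an earlier cell $j$ whose tile may stand west of the tile of $i$. If $i$ is a non-bottom cell, then $i\to_b j$ for an earlier cell $j$ whose tile may stand south of it.
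- **(R3)** If $i$ is a cell, at most one earlier cell $j$ has $i\leadsto_{a+b}j$.
- **(R4)** If $i$ is a bottom cell, then $i\to_b j$ for an earlier copy $j$ of the same tile, and at most one earlier copy $j$ has $i\leadsto_b j$.
- **(R5)** If $i$ is a copy, no earlier position is a cell or a right copy. A left copy has no earlier copy. A non-left copy $i$ has an earlier copy $j$ with $j\to_{-a}i$.

Each rule is a Boolean combination of atoms and guarded counts of symbols. For example, (R1) negates a past formula with guard $1-2\cos\theta_2\ell$. So $\Phi$ has nesting depth two, and the operands of its past operators are false at BOS. After multiplication by $65$, its guards have $G\le65\cdot49$, and $k\le2$ throughout. Condition (3) holds for $p=16$, and Lemma 2 gives a two-layer transformer over $\mathbb F_{16}$.

### B.4 Soundness

Consider a string accepted by $\Phi$. Represent the height of each marked position by a real number $h_i$ within $\pi/3$ of that of the first marked position. This is possible by (R1). Any two representatives differ by less than $2\pi/3$, and hence, by (R1) again, by less than $\pi/3$.

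**Lemma 4 (Composition).** *Let $i_0\to_{c_1}i_1\to_{c_2}\cdots\to_{c_r}i_r$ be marked positions, with consecutive ones distinct. Put $c=\sum_lc_l$ and $\Delta=h_{i_0}-h_{i_r}$. Then $\Delta>0$ and*

$$\rho(\theta_1(i_0-i_r)-c)\le\frac{3r}{32}\Delta.$$

*If $r\le3$, then $i_0\leadsto_c i_r$.*

*Proof.* By (5), step $l$ lowers the height by some $\Delta_l>0$, and its address error $z_l$ has $\rho(z_l)\le\frac3{32}\Delta_l$. The bound follows from (6). For $r\le3$ it is at most $\frac9{32}\Delta\le\frac38\sin\Delta$, so the wide test passes by (5). ∎

**Lemma 5.** *Every string accepted by $\Phi$ determines a tableau $\tau$ and has more than $\max(m,n)$ symbols. Its copies are exactly $m+1$ positions $y_0<\dots<y_m$, where $y_s$ carries $\tau(s,0)$ and $y_s\to_{-a}y_{s+1}$ for $s<m$.*

*Proof.* **The grid.** By (R2), choose a western witness $W(x)$ for every non-left cell $x$ and a southern witness $S(x)$ for every non-bottom cell $x$.

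Suppose $x$ is neither left nor bottom. The conditions on flags ensure that $S(W(x))$ and $W(S(x))$ are defined. Both precede $x$, and by Lemma 4 both pass the test in (R3). Therefore

$$S(W(x))=W(S(x)).\tag{7}$$

Start at a final cell $x^*$. Since witnesses are earlier, iterating $W$ reaches a left cell after some number $m$ of steps. Likewise, iterating $S$ reaches a bottom cell after $n$ steps. Define

$$X(s,n)=W^{m-s}(x^*),\qquad X(s,t-1)=S(X(s,t))\quad(t\ge1).$$

We claim, by downward induction on $t$, that row $t$ is defined, that $X(s,t)$ is left iff $s=0$, and that $W(X(s,t))=X(s-1,t)$ for $s\geq1$. This holds for $t=n$.

Given the claim for row $t$, all its cells agree on *bottom* with $X(m,t)=S^{n-t}(x^*)$. So they are bottom iff $t=0$. If $t\ge1$, the next row is defined, $V$ preserves *left*, and (7) gives the western neighbors. This proves the claim.

The column $s=m$ is right because $x^*$ is. No other column is right, because its tiles have eastern neighbors. Hence the tiles of $X$ form a tableau $\tau$. The top row and the right column each consist of distinct positions, which gives the length bound.

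**The copies.** Let $y_s$ be a copy supplied by (R4) for $X(s,0)$. By (R5), $y_0$ is the first copy and the only left one, and $y_m$ is the last copy.

Suppose $s<m$ and a copy $x>y_s$ has $y_s\to_{-a}x$. Then

$$X(s+1,0)\to_aX(s,0)\to_by_s\to_{-a}x.$$

By Lemma 4, both $x$ and $y_{s+1}$ pass the wide test of $X(s+1,0)$ for $b$. All copies precede all cells, so (R4) gives $x=y_{s+1}$.

List all copies as $c_0<\dots<c_l$. We have $c_0=y_0$. Suppose that $c_s=y_s$ for all $s\le r$, where $r<l$. The witness of $c_{r+1}$ in (R5) is some $y_s$ with $s\le r$. It is not the last copy, so $s<m$, and hence $c_{r+1}=y_{s+1}$. Since $c_{r+1}$ differs from $y_0,\dots,y_r$, we must have $s=r$.

By induction, $c_r=y_r$ for all $r\le l$. Finally, $y_l=c_l=y_m$ is right, so $l=m$. ∎

### B.5 Completeness

**Lemma 6.** *For every tableau, $\Phi$ accepts a string whose copies spell its bottom row. The gaps between marked positions may be made arbitrarily long. If $\Theta$ is algebraic, the string may instead be chosen of length $M^{O(1)}$, where $M=m+n+2$.*

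*Proof.* Set

$$\lambda=\min\{\|sa+tb\|:0<\max(|s|,|t|)\le M\},\qquad\eta=\frac{\lambda^2}{100M}<\frac1{20}.$$

Assign target addresses and heights as follows:

$$\text{copy }s:\ \big(sa-b,\ (m+1-s)\eta\big),\qquad\text{cell }(s,t):\ \big(sa+tb,\ (m+2+s+t)\eta\big).$$

Place the copies from left to right, and then the cells row by row from the bottom, each row from left to right. Each symbol goes to a later position than its predecessor, within $\eta/4$ of its target in both coordinates. Kronecker's theorem permits this with arbitrarily long gaps. Fill all other positions with $\#$.

All marked heights lie in $(0,2M\eta)$, and $2M\eta=\lambda^2/50<\pi/3$. So (R1) holds. The ordering conditions in (R5) hold by construction.

For each narrow test required by (R2), (R4) or (R5), the intended witness gives target addresses that differ by exactly $c$, and target heights that differ by at least $\eta$ in the required direction. Its address error $z$ therefore satisfies

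$$16\rho(z)\le2\eta^2\le\tfrac3{16}\eta\le\tfrac12\sigma,$$

and the test passes by (5).

Now consider a wide test in (R3) or (R4) between positions whose target addresses do not differ by $c$. Its error has $\|z\|\ge\lambda-\eta/2\ge\lambda/2$. By (6),

$$\rho(z)\ge\frac{\lambda^2}{2\pi^2}>\frac{3\lambda^2}{100}=3M\eta\ge\tfrac32\sigma,$$

so the test fails. The target addresses are distinct, and both uniqueness conditions follow.

If $\Theta$ is algebraic, Lemma 3 gives $1/\eta\le M^{O(1)}$ and places each of the at most $M^2$ marked symbols within $M^{O(1)}$ further positions. ∎

**Proof of Theorem 2.** Fact 1(1) and Lemmas 5 and 6 prove that item 1 implies item 3, along with the additional claims. Item 3 implies item 2.

For the remaining implication, it suffices to decide the sign of $g(\ell)$ for algebraic angles. Write $g(\ell)$ as a combination of $1$ and the numbers $e^{\pm\mathrm i\ell\theta_d}$, and collect equal exponents. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So $g(\ell)=0$ iff all collected coefficients vanish. Otherwise, numerical approximation determines its sign. By Lemma 1, every transformer language is decidable, and its projections are recursively enumerable. ∎

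## C Proofs: Length Generalization and Succinctness

**Proof of Corollary 1.** Apply Appendix B to the tile system of Fact 1(2). The language of $\Phi$ is nonempty iff the machine halts. If it halts after $T$ steps, every accepted string is longer than $T$. Comparison with a transformer that rejects everything proves the claims about emptiness, equivalence and length bounds.

If the language is nonempty, it is not regular. Otherwise, by Lemma 6, we could pump a block of $k\geq1$ fillers between the first two marked positions. Pumping adds arbitrary multiples of $k\theta_2$ to their height difference. These multiples are dense modulo $2\pi$, so one of them violates (R1). Hence regularity is undecidable.

For a fixed alphabet, apply Fact 1(1) to one machine that accepts an undecidable set of unary strings. Let $\psi$ identify the symbols that the projection does not erase, and put

$$\Phi_r=\Phi\wedge\mathbf P^r\psi\wedge\neg\mathbf P^{r+1}\psi.$$

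This formula is satisfiable iff the machine accepts the unary string of length $r$. A computable bound on its shortest accepted string would bound the accepting time, which is impossible. The exclusive or of $\Phi_r$ with the fixed target disagrees with the target exactly on the strings accepted by $\Phi_r$. ∎

**Proof of Theorem 3.** In this proof, let $u_i,h_i\in(-\pi,\pi]$ represent the address and height of $i$. At positions $i\geq1$, formulas $\mathbf P_g\pi_{\rm BOS}$ test trigonometric inequalities in $u_i$ and $h_i$.

**A deadline.** Let $A$ hold at $i\geq1$ when $u_i,h_i\in[0,\pi/3]$ and $\sin u_i\le1-\cos h_i$. Define $B$ by exchanging $u$ and $h$. Both are definable and false at BOS. The first implies $u_i\le h_i^2$, and the second implies $h_i\le u_i^2$. Put

$$\chi_0=\top,\qquad\chi_{k+1}=\mathbf P_{\sin\theta_2\ell}\big(A\wedge\mathbf P_{\sin\theta_1\ell}(B\wedge\chi_k)\big).$$

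For positions $i\geq1$ with $h_i\in[0,\pi/3]$, these formulas have two properties.

- **(D1)** If $\chi_k$ holds at $i$, some position $1\le j\le i$ has $0\le h_j\le h_i^{4^k}$.
- **(D2)** For every $\eta_0>0$ there is $N(k,\eta_0)$ such that $\chi_k$ holds whenever $i\ge N(k,\eta_0)$ and $h_i\ge\eta_0$.

For (D1), the two witnesses $j'<j<i$ of $\chi_{k+1}$ satisfy $h_{j'}\le u_{j'}^2\le u_j^2\le h_j^4\le h_i^4$, and induction applies at $j'$.

For (D2), choose a nonempty open set $U_A$ of phases satisfying $A$ on which $h<\eta_0$ and $u>\eta_1$, for some $\eta_1>0$. Then choose a nonempty open set $U_B$ of phases satisfying $B$ on which $u<\eta_1$ and $h>\eta_2$, for some $\eta_2>0$. By density there are positions $j>j'\ge N(k,\eta_2)$ with phases in $U_A$ and $U_B$, respectively. They witness $\chi_{k+1}$ at every $i>j$ with $\eta_0\le h_i\le\pi/3$.

**The language.** Take $\Phi$ for the tile system of Fact 1(2). Let $\Psi$ add the following conditions, with a constant $k$ chosen below.

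1. EOS and all marked positions have heights in $[0,\pi/3]$.
2. At least two copies $y$ satisfy $e\leadsto_0y$, where $e$ is the position of EOS.
3. The formula $\chi_k$ fails at EOS.

Suppose that the machine halts after $T$ steps.

**The language is finite.** Consider an accepted string. By Lemma 5, the two copies in condition 2 are $y_s$ and $y_{s+r}$ with $1\le r\le T$. By (2), both lie below $e$, and each satisfies $\rho(\theta_1(e-y))\le h_e$. Lemma 4, applied to the chain of copies between them, gives

$$\rho(\theta_1(y_s-y_{s+r})+ra)\le Th_e.$$

Combining these three errors by (6), we obtain $\rho(ra)\le3(T+2)h_e$. Hence

$$h_e\ge\eta_0:=\min_{1\le r\le T}\frac{\rho(ra)}{3(T+2)}>0.$$

By (D2) and condition 3, $e<N(k,\eta_0)$. Only finitely many strings are accepted.

**The language is nonempty for large $T$.** Use the string of Lemma 6, with $M=2T+2$. By the pigeonhole principle, some $1\le r\le T$ has $\|ra\|\le4\pi/M$. So $\lambda\le4\pi/M$, and all marked heights are positive and $O(M^{-2})$.

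Append fillers until EOS lies within $\eta/4$ of the target $(-b,1/M)$. Its address is then within $O(1/M)$ of those of copies $0$ and $r$. For large $M$, its height is at most $2/M$ and exceeds theirs by at least $1/(2M)$. Thus conditions 1 and 2 hold for large $M$.

By Lemma 3, we can achieve $e\le M^{O(1)}$. By the same lemma, all $1\le j\le e$ have $|h_j|\ge M^{-\kappa_1}$, where $\kappa_1$ depends only on $\Theta$. Fix $k$ with $4^k>2\kappa_1$. For $M\ge4$ we have $(2/M)^{4^k}<M^{-\kappa_1}$, so (D1) gives condition 3.

**The size gap.** The constant $k$, and the threshold $T_0$ above which the preceding argument works, depend only on $\Theta$. Thus $\Psi$ has bounded depth, satisfies (3) for $p=16$, and is computable from the machine. If the machine halts after $T\ge T_0$ steps, its language is finite and nonempty, and all its strings are longer than $T$.

For DFAs, NoPE transformers and periodic transformers, the length of a shortest accepted string is bounded by a computable function of size, by Section 3.1. If every such finite language had a description of one of these kinds of size at most $F(s)$, we could compute an upper bound on $T$ from the machine. This would decide the halting problem. ∎

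## D Proofs: Other Evaluations and Schedules

**Proof of Proposition 2.** For large $\kappa$, the perturbation does not change the scores $0$ and $-f$, or scores with the constant guard $1$. It also leaves (4) in $\{-f,-f+\mu\}$. Its only effect is to change the value of a guard by $O((2i)^{-\kappa})$ before its sign is tested.

For $1\le\ell\le i$, both $|\sin\theta_2\ell|$ and $|1-2\cos\theta_2\ell|$ are at least a constant times $\|6\theta_2\ell\|$. By Lemma 3, they are at least a constant times $(6i)^{-\kappa_0}$. For large $\kappa$, rule (R1) is therefore evaluated exactly, and each test (2) is perturbed by at most $|\sigma|/2$. Such a test still satisfies (5). Lemmas 4–6 used no other property of the tests. ∎

**Proof of Proposition 3.** Given two transformers, label each position by its rounded rotation matrices in their formats. A score depends only on the states and labels of the two positions. By the counting argument of Lemma 1, a finite automaton reading symbols and labels simulates both transformers (see also Li et al., 2026, Lemma 5.1). Guessing the symbols gives an automaton that accepts some prefix of the label sequence iff the transformers disagree on some string.

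We use the following form of a theorem of Semënov (1984). One can decide whether a finite automaton accepts a prefix of an infinite word, given algorithms that compute its letters, decide which blocks occur, and bound the gaps between occurrences of each block that occurs. We supply these algorithms.

Choose a $\mathbb Z$-basis $\omega=(\omega_1,\dots,\omega_r)$ of the group generated by the angles. Since $\pi$ is transcendental, the orbit $i\omega$ visits every nonempty open subset of the $r$-dimensional torus with bounded gaps. For $i\ge1$ and $\theta_d\ne0$, the numbers $\cos\theta_di$ and $\sin\theta_di$ are transcendental. They avoid all rounding boundaries, so the labels are computable.

For a block $v$, let $U_v$ be the open set of initial phases that generate $v$ without touching a rounding boundary. Then $v$ occurs iff $U_v\neq\emptyset$, and in that case it occurs with bounded gaps.

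Nonemptiness of $U_v$ is a sentence over the real field with parameters $\tan(\omega_l/2)$. These parameters are algebraically independent by Lindemann–Weierstrass. Tarski's quantifier elimination reduces the sentence to signs of integer polynomials at the parameters. Each polynomial is either identically zero or has a nonzero value whose sign can be found numerically. So occurrence is decidable. A gap bound for an occurring block $v$ is found by searching for a length at which all occurring blocks contain $v$.

This decides equivalence, and hence emptiness. To compute a length generalization bound, find a shortest disagreement for each of the finitely many inequivalent pairs of a given size. ∎

**Proof of Theorem 4.** For a periodic schedule, the translation of Section 3.1, extended by $\mathbf Y$, yields a finite automaton. This gives decidability and a computable bound.

Otherwise, let $\theta$ be an angle with $\theta/2\pi$ irrational, and let $x_i\in[0,2\pi)$ represent $\theta i$.

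**Register machines.** Consider a deterministic machine with finite control and finitely many registers, each initially $\pi$. At step $i\geq1$ it learns, for each register $r$, whether $x_i<r$. We call this a *hit*. On a hit, it may assign $r:=x_i$.

A formula can check that a string lists the successive transitions of such a machine and ends in a halting state. It checks the control states with $\mathbf Y$. If $\psi_r$ identifies the transitions that assign $r$, a hit is expressed by

$$\mathbf P_{\sin\theta\ell}\,\pi_{\rm BOS}\wedge\neg\mathbf P_{\sin\theta\ell}\,\psi_r.$$

Indeed, the first conjunct says $x_i\in(0,\pi)$. For distinct phases in this interval, $\sin(x_i-x_j)\ge0$ means $x_j<x_i$. It therefore suffices to simulate two-counter machines, whose halting problem is undecidable (Minsky, 1967). A computable length bound would likewise bound their halting times.

**Replays.** Let $q_0<q_1<\cdots$ be the positive times at which $x_i$ attains a new minimum below $\pi$. Put $\delta_l=x_{q_l}$ and $\delta_{-1}=\pi$. By density, $\delta_l\to0$. One register, assigned on every hit, detects these times.

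*Epoch* $E$ consists of the steps $q_E+k$ with offsets $0<k<q_{E+1}-q_E$. During this epoch,

$$x_{q_E+k}=\delta_E+x_k<2\pi,\tag{8}$$

since wrapping around would produce a new minimum. The epoch ends at an offset $k$ with $x_k>2\pi-\delta_E$. Hence the lengths of the epochs tend to infinity.

Say that a register has *level* $l$ if it was last assigned at offset $q_l$ of some epoch $E$. Its value is then $\delta_E+\delta_l$, and we claim that this is less than $\delta_{l-1}$. For $l=0$, this holds because assigned values are less than $\pi$. For $l\ge1$, apply (8) to $k=q_l-q_{l-1}$, for which $x_k=2\pi-\delta_{l-1}+\delta_l$.

In any later epoch that is long enough, this register is first hit at offset $q_l$. Earlier offsets have $x_k\ge\delta_{l-1}$ and give no hit, while offset $q_l$ gives one because the new epoch has a smaller shift. If the register is assigned there, its next hit is at offset $q_{l+1}$, by (8), provided the epoch lasts that long.

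**Counters.** To initialize, wait for the first step inside an epoch whose phase is below $\pi$, and assign all working registers. By (8), its offset is some $q_l$, so the registers start at a common level. Each subsequent operation begins in a new epoch.

- To increase the level of a register, assign it at its first two hits in one epoch. If the epoch ends before the second hit, the level is unchanged, and the machine tries again.
- To test two levels for equality, wait for the first hit of either register in an epoch. The levels are equal iff both are hit. If there is no hit, try again.

Both operations terminate because the epochs become arbitrarily long. Represent each counter by the difference of two levels. Raising the first increments the counter, raising the second decrements it, and the equality test detects zero. This simulates any two-counter machine. ∎
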